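\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\def\T{{\mathbb T}}
\def\D{{\mathbb D}}
\def\PP{{\cal P}}
\def\Z{{\cal Z}}
\def\Ind{{\mathbb I}}
\def\one{{\bf 1}}
\def\e{\varepsilon}
\def\om{\omega}
\def\la{\lambda}
\def\s{\sigma}
\title{A universal prediction horizon for discrete time processes with spectrum degeneracy at a single frequency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Prediction many steps ahead is studied for discrete time processes whose spectral envelope, or spectral density, has a logarithm that fails to be locally integrable at the highest frequency only. Let $e^{-\la}$ be the optimal one-step error. As the noise vanishes and the memory of the predictor grows, at arbitrary relative rates, the critical prediction horizon is shown to be asymptotic to $\la/2$, whatever the depth and the shape of the spectral zero. The exponential rate of the error is found before this horizon, and its limit is found beyond it: the frequency $\om$ is lost after about $\la/(1+\cos\om)$ steps. For fixed $T$, the $T$-step error is asymptotic to $e^{-\la}(2\la)^{T-1}/(T-1)!$. For a given small one-step error, no spectrum of bounded total power has an asymptotically shorter horizon.

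Index terms --- Causal convolution, discrete time systems, group delay, prediction horizon, spectrum degeneracy, Szeg\H{o}--Kolmogorov Theorem.

MSC 2020 classification: 60G25, 42C05, 30H10, 93E10.
\end{abstract}

\section{Introduction}
This paper asks how far ahead a predictable process can be predicted. Dokuchaev \cite{D} considered sequences whose Z-transform is bounded on the unit circle by
\begin{equation}\label{env}
w(z)=\exp\left(-c|1+z|^{-q}\right),\qquad c>0,\quad q>1,
\end{equation}
and gave explicit causal filters that predict them one step ahead with any prescribed accuracy. For exact observations of the whole past, nothing limits the number of steps. Noise contamination and truncation of the past, both discussed in \cite{D}, make the optimal one-step error positive. Suppose that this error is known and small. What does it imply for longer forecasts from the same data?

Quantitative work on deterministic stationary sequences has concentrated on the one-step error. Rosenblatt \cite{R} found its asymptotics, as the memory grows, for densities supported on an arc and for a Pollaczek density. Extensions are given in \cite{BGT} and surveyed in \cite{BG}. Borichev, Kononova, and Sodin \cite{BKS} found the order of its logarithm for many densities with deep zeros, including (\ref{env}). For a fixed number of steps, predictors under a spectrum gap were constructed in \cite{D23}, and stability of the error under changes of the spectrum was studied in \cite{FK}. For band-limited functions, Landau \cite{L} showed that noise of size $\nu$ limits extrapolation to a distance of order $\log(1/\nu)$; see also \cite{BDM}. We are not aware of an earlier result locating the horizon when the degeneracy is confined to one point.

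We show that, in this case, the one-step error $e^{-\la}$ alone determines the horizon in the limit of small noise and long memory (Theorem \ref{T1}). The critical horizon is $\la/2$. It does not otherwise depend on $c$ and $q$, on which of the noise models below is used, or on whether noise or memory is the limiting factor. In fact, (\ref{env}) can be replaced by any envelope whose logarithm is locally integrable everywhere except at $z=-1$. No smoothness or monotonicity is needed. Beyond the critical horizon, the slowest oscillations are lost first, and the best mean square forecast approaches the output of an ideal high-pass filter applied to the true future. We also show that the exponential used in \cite{D} is, on the logarithmic scale, the limiting form of all nearly optimal minimum phase error filters.

These processes turn out to be extremal. The exponential rate of their error is an upper bound for all spectra (Theorem \ref{T2}). We also find the limiting error for degeneracy on any closed set of measure zero. There it depends on a probability measure carried by that set (Theorem \ref{T3}).

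The proofs do not require the size of $\la$ to be known. They use Fej\'er--Riesz majorants to compare every predictor with an optimal one-step predictor. Several ingredients have classical precedents. Lemma \ref{L1} substitutes for Kolmogorov's formula for the multi-step mean square error from the infinite past. The Harnack estimate behind Theorem \ref{T2} is the one used for polynomials with concentration at low degrees \cite{BE,B}. Lemma \ref{L2}(ii) is a version of Rakhmanov's theorem \cite{Ra,MNT} for varying norms that need not be Hilbert norms; we prove it directly.

Section \ref{S2} contains the setting and the theorems, and Section \ref{S3} contains the proofs. Section \ref{S4} expresses the horizon through the noise level or the memory in several examples. Section \ref{S5} comments on the scope of the results.

\section{Definitions and main results}\label{S2}
Let $\D$ be the open unit disc and $\T$ the unit circle. Let $m$ be the Lebesgue measure on $\T$ with $m(\T)=1$, and let $\|\cdot\|_p$ be the norm of $L_p=L_p(\T,m)$. We write $X(z)=(\Z x)(z)=\sum_t x(t)z^t$. Thus our $z$ is the reciprocal of the variable of \cite{D}, and causal transfer functions are analytic in $\D$. For Hardy spaces $H^p$, outer functions, and Szeg\H{o}'s theorem in $L_p$, see \cite{K}.

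Let $\PP_n$ be the space of polynomials of degree at most $n$. We put $\PP_\infty=H^\infty$ and $\infty\pm k=\infty$. A predictor with memory $n\in\{1,2,\dots,\infty\}$ has the form
\[
\widehat x(t)=\sum_{0\le s<n}k(s)x(t-s),\qquad K=\Z k\in\PP_{n-1}.
\]
If $\widehat x(t)$ is used to estimate $x(t+T)$, then the error $x(t)-\widehat x(t-T)$ has the transform $EX$, where $E=1-z^TK$. We call $E$ a {\em $T$-step error filter}.

\begin{definition}
A {\em gauge} is a norm $N$ on $L_\infty$ such that $N(f)\le N(g)$ whenever $|f|\le|g|$ a.e. Given a gauge and a memory $n$, put
\[
\s(T)=\inf_{K\in\PP_{n-1}}N(1-z^TK),\quad T=1,2,\dots,\qquad \la=\log\frac1{\s(1)}.
\]
\end{definition}

We have three models in mind. In each of them, $w\in L_2$, $w(\bar z)=w(z)\ge0$, and $\nu\ge0$, with $\nu>0$ unless $w>0$ a.e.
\begin{itemize}
\item[(A)] Let $x=x_0+\eta$, where $x_0$ and $\eta$ are real, $|\Z x_0|\le w$, and $\|\Z\eta\|_1\le\nu$. The worst $\ell_\infty$-norm of the error is $N(E)=\|Ew\|_1+\nu\|E\|_\infty$. This is the noise model of \cite{D}. Here we put $p=1$.
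\item[(B)] Assume instead that $|\Z\eta|\le\nu$. The worst $\ell_r$-norm of the error is $N(E)=\|E(w+\nu)\|_p$, where $(r,p)=(2,2)$ or $(r,p)=(\infty,1)$.
\item[(C)] Let $x$ be a centered stationary process with spectral measure $(w^2+\nu^2)\,dm$. The root mean square error is $N(E)=\|E(w^2+\nu^2)^{1/2}\|_2$. Here $p=2$.
\end{itemize}
These formulas refer to real kernels. Complex kernels do not reduce $\s(T)$ in these models, since $K(z)$ can be replaced by $(K(z)+\overline{K(\bar z)})/2$.

\begin{definition}\label{adm}
Let $1\le p<\infty$, and let $w\in L_p$ satisfy $w\ge0$ and $\int\log w\,dm=-\infty$. A sequence of gauges and memories $(N_j,n_j)$ is {\em admissible} if $n_j\to\infty$ (the value $\infty$ is allowed), $\s_j(1)>0$, and there are $\nu_j\to0$ such that
\begin{equation}\label{sand}
\|fw\|_p\le N_j(f)\le\|fw\|_p+\nu_j\|f\|_\infty,\qquad f\in L_\infty.
\end{equation}
The {\em degeneracy set} $F$ consists of the points of $\T$ that have no neighborhood on which $\log w$ is integrable.
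\end{definition}

Here $\s_j$ and $\la_j$ refer to $(N_j,n_j)$. Error filters with index $j$ will always have memory $n_j$. The set $F$ is closed and nonempty, and $F=\{-1\}$ for (\ref{env}). If $\int\log w\,dm=-\infty$, then each of (A)--(C) gives an admissible sequence as $\nu_j\to0$ and $n_j\to\infty$, provided that $(\nu_j,n_j)\ne(0,\infty)$.

For $\tau\ge0$, set
\[
I(\tau)=\sup_{u>0}\left(\tanh\frac u2-\tau u\right).
\]
This function is continuous, $I(0)=1$, $I(\tau)=0$ for $\tau\ge1/2$, and
\[
I(\tau)=\sqrt{1-2\tau}-\tau\log\frac{1+\sqrt{1-2\tau}}{1-\sqrt{1-2\tau}}>0,\qquad 0<\tau<\frac12 .
\]

\begin{theorem}\label{T1}
Let $F=\{-1\}$, and let $(N_j,n_j)$ be admissible. Then $\la_j\to\infty$, and the following holds as $j\to\infty$.
\begin{itemize}
\item[(i)] For each fixed $T$,
\[
\s_j(T)\sim\s_j(1)\,\frac{(2\la_j)^{T-1}}{(T-1)!}.
\]
\item[(ii)] If $T_j/\la_j\to\tau\in[0,1/2]$, then $\s_j(T_j)=\s_j(1)^{I(\tau)+o(1)}$.
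\item[(iii)] If $T_j/\la_j\to\tau\in[0,\infty]$, then
\[
\s_j(T_j)\to\|w\Ind_A\|_p,\qquad A=\left\{e^{i\om}:\ \frac1{1+\cos\om}<\tau\right\},
\]
where $\Ind_A$ is the indicator of $A$. This limit is zero if and only if $\tau\le1/2$. If $p=2$, and $E_j$ are any $T_j$-step error filters for which $N_j(E_j)$ has the same limit, then $\|(E_j-\Ind_A)w\|_2\to0$.
\item[(iv)] Let $E_j$ be one-step error filters without zeros in $\D$ such that $N_j(E_j)=\s_j(1)^{1+o(1)}$. Then, with $\log E_j(0)=0$,
\[
\frac1{\la_j}\log E_j(z)\to-\frac{2z}{1+z}\quad\hbox{locally uniformly in }\D.
\]
\end{itemize}
\end{theorem}

In our variable, the error filter of \cite{D} is $\exp(-\gamma z/(1+\alpha z))$. Statement (iv) recovers this form with $\gamma=2\la_j$ and $\alpha=1$. Filters as in (iv) exist, because replacing an error filter by its outer factor, normalized to equal $1$ at the origin, does not increase its gauge.

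The next theorem needs no assumption on the spectrum. By Theorem \ref{T1}(ii), the function $I$ in it cannot be replaced by a larger continuous function on $[0,1/2]$. We write $\one$ for the constant function $1$.

\begin{theorem}\label{T2}
For any gauge $N$ and any memory $n$ with $0<\s(1)<1$, and for all $T\ge1$,
\[
\s(T)\le(1+N(\one))\,\sqrt T\;\s(1)^{I((T-1)/\la)}.
\]
\end{theorem}

To treat larger degeneracy sets, choose one-step error filters $E_j^0$ with $N_j(E_j^0)\le2\s_j(1)$, and define measures on $\T$ by
\[
d\mu_j=\frac1{\la_j}\log^+\frac{|E_j^0|}{\s_j(1)}\,dm .
\]

\begin{theorem}\label{T3}
Let $(N_j,n_j)$ be admissible. Assume either that $m(F)=0$, or that $n_j=\infty$ for all $j$ and $w=0$ a.e. on $F$.
\begin{itemize}
\item[(i)] We have $\mu_j(\T)\to1$. The weak limit points of $(\mu_j)$ are probability measures on $F$, and they do not depend on the choice of $E_j^0$.
\item[(ii)] Suppose that $\mu_j\to\mu$ weakly and $T_j/\la_j\to\tau\in[0,\infty]$. Put
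\[
D(z)=\int\frac{2\,d\mu(\xi)}{|z-\xi|^2},\qquad A=\{z\in\T\setminus F:\ D(z)<\tau\}.
\]
Then $\s_j(T_j)\to\|w\Ind_A\|_p$. If $p=2$, and $E_j$ are $T_j$-step error filters for which $N_j(E_j)$ has the same limit, then $\|(E_j-\Ind_A)w\|_2\to0$.
\end{itemize}
\end{theorem}

\section{Proofs}\label{S3}
Let $P_1,P_2\in\PP_k$, $k\le\infty$, and let $|P_1|^2+|P_2|^2$ be bounded away from zero on $\T$. We denote by $[P_1,P_2]$ the outer function $Q$ such that $Q(0)>0$ and $|Q|^2=|P_1|^2+|P_2|^2$ on $\T$. Then $Q\in\PP_k$; for finite $k$, this is the Fej\'er--Riesz theorem. Moreover, $1/Q\in H^\infty$, and
\[
|P_1|,|P_2|\le|Q|\ \hbox{ in }\D,\qquad N(Q)\le N(P_1)+N(P_2).
\]
We also put
\[
\Lambda(k)=\log\sup\{|P(0)|:\ P\in\PP_k,\ N(P)\le1\},
\]
so that $\la=\Lambda(n)$.

\begin{lemma}\label{L1}
Let $Q$ and $1/Q=\sum_{k\ge0}g_kz^k$ belong to $H^\infty$.
\begin{itemize}
\item[(i)] If $Q\in\PP_n$, then $\s(T)\le N(Q)\sum_{k<T}|g_k|$.
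\item[(ii)] If a $T$-step error filter satisfies $|E|\le\e|Q|$ on $\T$, then $|g_k|\le\e$ for all $k<T$.
\end{itemize}
\end{lemma}

{\it Proof of Lemma \ref{L1}}. The function $Q\sum_{k<T}g_kz^k$ belongs to $\PP_{n+T-1}$ and equals $1+O(z^T)$ at the origin. Hence it is a $T$-step error filter with memory $n$, which gives (i). In (ii), the function $E/Q$ is bounded by $\e$, and its first $T$ Taylor coefficients are $g_0,\dots,g_{T-1}$. $\Box$

\medskip
{\it Proof of Theorem \ref{T2}}. Let $0<\la'<\la$. Take $P\in\PP_n$ with $N(P)\le1$ and $|P(0)|\ge e^{\la'}$, and let $Q=[1,P]$. The function $\log|Q|$ is harmonic and nonnegative in $\D$. By Harnack's inequality, $\log|Q(z)|\ge\la'\tanh(u/2)$ for $|z|=e^{-u}$, $u>0$. The Cauchy--Schwarz inequality and Parseval's identity on this circle give
\[
\sum_{k<T}|g_k|\le\sqrt T\,\exp\left((T-1)u-\la'\tanh\frac u2\right).
\]
Apply Lemma \ref{L1}(i), let $\la'\to\la$, and take the infimum over $u$. $\Box$

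\medskip
The next lemma allows us to change the memory by $O(\la_j)$.

\begin{lemma}\label{L2}
Let $(N_j,n_j)$ be admissible.
\begin{itemize}
\item[(i)] $\la_j\to\infty$.
\item[(ii)] If $w>0$ a.e., then for each $\delta>0$ there is $J$ such that $0\le\Lambda_j(k)-\Lambda_j(k-1)\le\delta$ for all integers $j,k\ge J$.
\item[(iii)] Suppose that $w>0$ a.e., or that all $n_j=\infty$. If $d_j$ are integers and $d_j=O(\la_j)$, then $n_j+d_j\to\infty$ and $\Lambda_j(n_j+d_j)=\la_j+o(|d_j|)$.
\end{itemize}
\end{lemma}

{\it Proof of Lemma \ref{L2}}. By (\ref{sand}), $\limsup\s_j(1)\le\|Pw\|_p$ for every polynomial $P$ with $P(0)=1$. By Szeg\H{o}'s theorem, the infimum of the right-hand side is $\exp\int\log w\,dm=0$. This proves (i).

For (ii), fix $\e\in(0,1/4)$. The function $1/w$ can be approximated in $L_p(w^pdm)$ by strictly positive continuous functions. Each of these is a uniform limit of moduli of polynomials without zeros in $\D\cup\T$. Hence there is such a polynomial $\Psi$ with
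\[
\|\Psi w\|_p\le1,\qquad m(G)\ge1-\e,\quad\hbox{where}\quad G=\{|\Psi|w\ge1-\e\}.
\]
Let $k>\deg\Psi$, and let $j$ be so large that $N_j(\Psi)\le1+\e$. Choose $P\in\PP_k$ with $N_j(P)=1$ and $\log|P(0)|=\Lambda_j(k)$. Then $\|Pw\|_1\le1$. Put $Q=[\Psi,\e P]$, so that $N_j(Q)\le1+2\e$.

We have $|Q/P|\ge\e$ on $\T$ and $|Q/P|\ge(1-\e)/(|P|w)$ on $G$. Jensen's inequality and the bound $\log(1/y)\ge1-y$ give
\begin{align}
\log Q(0)-\Lambda_j(k)&\ge\int\log|Q/P|\,dm\nonumber\\
&\ge\e\log\e+\log(1-\e)+\int_G(1-|P|w)\,dm\nonumber\\
&\ge\e\log\e+\log(1-\e)-\e.\label{near}
\end{align}

Next we show that the coefficient of $z^k$ in $Q$ is relatively small. On $G$,
\[
0\le1-|\Psi/Q|^2=|\e P/Q|^2\le|\e P/Q|\le\frac{\e|P|w}{1-\e}.
\]
Therefore $\int(1-|\Psi/Q|^2)\,dm\le3\e$. Let $Q^*$ and $\Psi^*$ be the polynomials equal to $z^k\overline Q$ and $z^k\overline\Psi$ on $\T$. Since $\Psi^*(0)=0$, the function $|\Psi/Q|^2Q^*/Q=\Psi\Psi^*/Q^2$ has mean zero on $\T$. Hence
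\[
a:=\frac{Q^*(0)}{Q(0)}=\int\frac{Q^*}{Q}\left(1-|\Psi/Q|^2\right)dm,\qquad |a|\le3\e .
\]
The polynomial $Q-\bar aQ^*$ belongs to $\PP_{k-1}$. It equals $(1-|a|^2)Q(0)$ at the origin, and its modulus on $\T$ is at most $(1+|a|)|Q|$. Thus
\[
\Lambda_j(k-1)\ge\log Q(0)+\log\frac{1-3\e}{1+2\e}.
\]
Since $\e$ is arbitrary, this and (\ref{near}) prove (ii).

In (iii), only the indices with $n_j<\infty$ need to be considered. For $J$ as in (ii), the left inequality in (\ref{sand}) bounds $\Lambda_j(J)$ above by a constant $C_J$. Hence $\la_j\le C_J+\delta n_j$ for large $j$. It follows that $\la_j=o(n_j)$ and $n_j+d_j\to\infty$. It remains to sum (ii) between $n_j$ and $n_j+d_j$. $\Box$

\medskip
From now on, the assumptions of Theorem \ref{T3} are in force. They include the case $F=\{-1\}$. If $m(F)=0$, then $w>0$ a.e., so Lemma \ref{L2}(iii) is always available.

We call a sequence of outer functions $Q_j$ with $Q_j(0)>0$ {\em extremal} if $Q_j\in\PP_{n_j+d_j}$ for some $d_j=O(\la_j)$, and
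\[
|Q_j|\ge1,\qquad N_j(Q_j)=O(1),\qquad \log Q_j(0)\ge(1-o(1))\la_j.
\]
By Lemma \ref{L2}(iii), we then have $\log Q_j(0)\sim\la_j$. Hence the masses of the positive measures
\[
d\mu[Q_j]=\la_j^{-1}\log|Q_j|\,dm
\]
tend to $1$. The sequence $Q_j^0=[1,E_j^0/\s_j(1)]$ is extremal. If $(Q_j)$ is extremal, $P_j\in\PP_{n_j+O(\la_j)}$, and $N_j(P_j)=O(1)$, then $([Q_j,P_j])$ is extremal as well. This last property is the source of the universality.

\begin{lemma}\label{L3}
Let $(Q_j)$ be extremal.
\begin{itemize}
\item[(i)] $\mu[Q_j](S)\to0$ for every compact $S\subset\T\setminus F$.
\item[(ii)] $\mu[Q_j]-\mu_j\to0$ in total variation.
\item[(iii)] If $F=\{-1\}$, then $\la_j^{-1}\log Q_j(z)\to(1-z)/(1+z)$ locally uniformly in $\D$.
\end{itemize}
\end{lemma}

{\it Proof of Lemma \ref{L3}}. Since $\log|Q_j|\le|Q_j|w-\log w$, we have $\int_S\log|Q_j|\,dm=O(1)$. This gives (i).

The sequence $Q_j'=[Q_j,Q_j^0]$ is extremal. The measure $\mu[Q_j']$ dominates both $\mu[Q_j]$ and $\mu[Q_j^0]$, and all three masses tend to $1$. Therefore $\mu[Q_j]-\mu[Q_j^0]\to0$ in total variation. The densities of $\mu[Q_j^0]$ and $\mu_j$ differ by at most $1/\la_j$, and (ii) follows.

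If $F=\{-1\}$, then $\mu[Q_j]$ converges weakly to the unit mass at $-1$, by (i). Statement (iii) now follows from the representation
\[
\la_j^{-1}\log Q_j(z)=\int\frac{\xi+z}{\xi-z}\,d\mu[Q_j](\xi).\qquad\Box
\]

\begin{lemma}\label{L4}
Let $\mu_j\to\mu$ weakly, and let $(Q_j)$ be extremal. Let $S\subset\T\setminus F$ be a finite union of closed arcs. Let $B_j$ be the outer function with $B_j(0)>0$ whose modulus is $1$ on $S$ and $1/|Q_j|$ off $S$. Let $\chi\in C^\infty(\T)$ be supported in the interior of $S$, and write $\chi B_j=\sum_{k=-\infty}^\infty c_j(k)z^k$ on $\T$. Let $k_j$ be integers with $k_j/\la_j\to\theta\in[0,\infty]$.
\begin{itemize}
\item[(i)] If $D>\theta$ on $S$, then $\sum_{k\le k_j}|c_j(k)|\to0$.
\item[(ii)] If $D<\theta$ on $S$, then $\sum_{k\ge k_j}|c_j(k)|\to0$.
\end{itemize}
\end{lemma}

{\it Proof of Lemma \ref{L4}}. We have
\[
B_j(z)=\exp\left(-\la_j\int_{\T\setminus S}\frac{\xi+z}{\xi-z}\,d\mu[Q_j](\xi)\right).
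\]
In the interior of $S$, this gives $B_j(e^{i\om})=e^{i\beta_j(\om)}$ with a smooth real phase. Its derivative, the group delay, is
\[
\beta_j'(\om)=\la_j\int_{\T\setminus S}\frac{2\,d\mu[Q_j](\xi)}{|e^{i\om}-\xi|^2}.
\]
By Lemma \ref{L3}, the restrictions of $\mu[Q_j]$ to $\T\setminus S$ converge weakly to $\mu$. The support of $\chi$ is at a positive distance from $\T\setminus S$. Hence, uniformly on this support, $\beta_j'/\la_j\to D$ and $\beta_j'',\beta_j'''=O(\la_j)$.

Put $\phi(\om)=\beta_j(\om)-k\om$. In either case of the lemma, there is $\delta>0$ such that $|\phi'|\ge\delta\la_j+|k-k_j|$ on the support of $\chi$, for all large $j$ and all $k$ in the sum. Two integrations by parts give
\[
|c_j(k)|\le\frac1{2\pi}\int\left|\left(\frac1{\phi'}\left(\frac{\chi}{\phi'}\right)'\right)'\right|d\om\le\frac{C}{(\delta\la_j+|k-k_j|)^2},
\]
with $C$ independent of $j$ and $k$. The sums are therefore $O(1/\la_j)$. $\Box$

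\medskip
{\it Proof of Theorem \ref{T3}}. Statement (i) follows from Lemma \ref{L3}(i)--(ii). We prove (ii) in three steps.

{\em Lower bound.} Let $E_j=1-z^{T_j}K_j$ be any error filters with $N_j(E_j)=O(1)$. It suffices to consider these, since $\s_j(T_j)\le N_j(\one)=O(1)$. We have $N_j(K_j)\le N_j(\one)+N_j(E_j)$, so $Q_j=[Q_j^0,K_j]$ is extremal.

Let $S$ be a finite union of closed arcs in the open set $A$, and let $B_j$ and $\chi$ be as in Lemma \ref{L4}. Since $\log w$ is integrable on $S$, there is an outer function $W\in H^p$ with modulus $w$ on $S$ and $1$ off $S$. The function $f_j=K_jB_jW$ belongs to $H^1$. Its modulus is $|K_j|w$ on $S$ and at most $1$ off $S$. Hence its Taylor coefficients $\widehat f_j(k)$ are bounded uniformly in $j$ and $k$. By Lemma \ref{L4}(ii),
\[
\int z^{T_j}K_jW\bar\chi\,dm=\int z^{T_j}f_j\,\overline{\chi B_j}\,dm
=\sum_{k\ge0}\widehat f_j(k)\,\overline{c_j(k+T_j)}\to0 .
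\]
Equivalently,
\begin{equation}\label{weak}
\int E_jW\bar\chi\,dm\to\int W\bar\chi\,dm .
\end{equation}
Apply H\"older's inequality and take the supremum over all such $\chi$ with $\|\chi\|_{p'}\le1$, where $1/p+1/p'=1$. We obtain $\liminf\|E_jw\|_p\ge\|w\Ind_S\|_p$. Letting $S$ increase to $A$ and using (\ref{sand}), we get $\liminf\s_j(T_j)\ge\|w\Ind_A\|_p$.

{\em Upper bound.} Let $U=\{z\in\T\setminus F:D(z)>\tau\}$. The function $D(e^{i\om})$ is strictly convex in $\om$ on each component of $\T\setminus F$. Hence it equals $\tau$ at no more than countably many points of $\T\setminus F$. Thus $w=0$ a.e. outside $A\cup U$. If $U$ is empty, the zero predictor gives the required bound.

Otherwise, $\tau<\infty$. Let $\chi$ be smooth, with $0\le\chi\le1$, and supported in the interior of a finite union of closed arcs $S\subset U$. Fix $M>\max_SD$ and put $d_j=\lceil M\la_j\rceil$. By Lemma \ref{L2}(iii), there are $P_j\in\PP_{n_j-d_j}$ with
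\[
N_j(P_j)=1/\la_j,\qquad\log|P_j(0)|\sim\la_j .
\]
The sequence $Q_j=[1,P_j]$ is extremal. With the notation of Lemma \ref{L4}, put
\[
L_j=\sum_{T_j\le k<d_j}c_j(k)z^k,\qquad E_j=1-Q_jL_j.
\]
The product $Q_jL_j$ belongs to $\PP_{n_j-1}$ and is divisible by $z^{T_j}$. Hence $E_j$ is a $T_j$-step error filter with memory $n_j$. The two parts of Lemma \ref{L4} give $\|L_j-\chi B_j\|_\infty\to0$.

The outer function $R_j=Q_jB_j$ has modulus $|Q_j|$ on $S$ and $1$ off $S$. For any $\e>0$, the inequality $1+|P_j|\le(1+\e/w)(1+|P_j|w/\e)$ gives
\[
0\le\log R_j(0)\le\int_S\log(1+\e/w)\,dm+\frac1{\e\la_j}.
\]
Letting $j\to\infty$ and then $\e\to0$, we see that $R_j(0)\to1$. Since $|1/R_j|\le1$, we have $\|1-1/R_j\|_2^2\le2-2/R_j(0)\to0$. Hence the unimodular functions $V_j=R_j/|R_j|$ tend to $1$ in measure. Also, $|R_j-V_j|=|R_j|-1\le|P_j|$. Therefore
\[
|E_j|\le|1-\chi V_j|+|P_j|+|Q_j|\,\|L_j-\chi B_j\|_\infty\quad\hbox{on }\T .
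\]
The gauges of the last two terms tend to zero. By (\ref{sand}) and dominated convergence, $N_j(1-\chi V_j)\to\|(1-\chi)w\|_p$. Letting $\chi$ increase to $\Ind_U$, we obtain $\limsup\s_j(T_j)\le\|w\Ind_A\|_p$.

{\em The case $p=2$.} Let $N_j(E_j)\to\|w\Ind_A\|_2$. The functions $E_jW$ in (\ref{weak}) are bounded in $L_2(S)$, so they converge weakly to $W$ there. Thus $\int_SE_jw^2dm\to\int_Sw^2dm$. The same holds with $A$ in place of $S$, because $\|E_jw\|_2$ is bounded and $\|w\Ind_{A\setminus S}\|_2$ can be made arbitrarily small. Consequently,
\[
\|(E_j-\Ind_A)w\|_2^2\le N_j(E_j)^2-2\,{\rm Re}\int_AE_jw^2dm+\|w\Ind_A\|_2^2\to0 .\qquad\Box
\]

\medskip
{\it Proof of Theorem \ref{T1}}. By Lemma \ref{L2}(i), $\la_j\to\infty$. The only probability measure on $F$ is the unit mass at $-1$, and for it $D(e^{i\om})=1/(1+\cos\om)$. Hence (iii) follows from Theorem \ref{T3}. Below, $g_{j,k}$ denotes the $k$th Taylor coefficient of $1/Q_j$.

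{\em Statement (i).} For any extremal sequence, Lemma \ref{L3}(iii) implies that $Q_j(0)/Q_j(z/\la_j)\to e^{2z}$ uniformly on bounded sets. Hence, for fixed $k$,
\begin{equation}\label{coef}
g_{j,k}\sim\frac{(2\la_j)^k}{k!\,Q_j(0)} .
\end{equation}
Put $b_j=e^{-\la_j}(2\la_j)^{T-1}/(T-1)!$ and $C=\sup_jN_j(\one)$, and fix $M>1$.

Choose $P_j\in\PP_{n_j}$ with $N_j(P_j)=1$ and $|P_j(0)|\sim e^{\la_j}$. The sequence $Q_j=[1,MP_j]$ is extremal, with $N_j(Q_j)\le C+M$ and $Q_j(0)\ge M|P_j(0)|$. Lemma \ref{L1}(i) and (\ref{coef}) give
\[
\limsup\s_j(T)/b_j\le(C+M)/M.
\]

Conversely, choose $T$-step error filters with $\e_j=N_j(E_j)\sim\s_j(T)$, and now let $Q_j=[1,ME_j/\e_j]\in\PP_{n_j+T-1}$. We have $Q_j(0)\ge M/\e_j$, so this sequence is extremal by the bound just proved. Lemma \ref{L2}(iii) with $d_j=T-1$ gives $Q_j(0)\le(C+M+o(1))e^{\la_j}$. By Lemma \ref{L1}(ii), $\e_j\ge M|g_{j,T-1}|$. Hence, by (\ref{coef}),
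\[
\liminf\s_j(T)/b_j\ge M/(C+M).
\]
It remains to let $M\to\infty$.

{\em Statement (ii).} The upper bound follows from Theorem \ref{T2}. For the lower bound, choose $T_j$-step error filters with $\e_j=N_j(E_j)\le2\s_j(T_j)$. The sequence $Q_j=[Q_j^0,E_j/\e_j]$ is extremal, and Lemma \ref{L1}(ii) gives
\begin{equation}\label{low}
\e_j\ge|g_{j,k}|,\qquad k<T_j.
\end{equation}
If $\tau=0$, it suffices to take $k=0$.

Let $\tau>0$. Fix $s\in(0,\tau)$ and $0<\delta<\min(s,\tau-s)$. Put $h(v)=\tanh(v/2)$, and define $u>0$ by $h'(u)=s$. Then $I(s)=h(u)-su$. Lemma \ref{L3}(iii) gives
\begin{equation}\label{sum}
\Big|\sum_{k\ge0}g_{j,k}e^{-ku}\Big|=\exp(-\la_jh(u)+o(\la_j)).
\end{equation}
Together with Cauchy's estimate on $|z|=e^{-v}$, it also gives, for each fixed $v>0$ and uniformly in $k$,
\[
|g_{j,k}|\le\exp(kv-\la_jh(v)+o(\la_j)).
\]
Choose $v_+<u<v_-$ so close to $u$ that $v_+>0$ and
\[
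h_\pm:=h(v_\pm)+(s\pm\delta)(u-v_\pm)>h(u).
\]
Taking $v=v_+$ shows that the terms of (\ref{sum}) with $k\ge(s+\delta)\la_j$ contribute at most $\exp(-\la_jh_++o(\la_j))$. Taking $v=v_-$ shows that those with $k\le(s-\delta)\la_j$ contribute at most $\exp(-\la_jh_-+o(\la_j))$. Both contributions are negligible in (\ref{sum}), and only $O(\la_j)$ terms remain. Hence there is $k$ with $|k-s\la_j|<\delta\la_j$ and
\[
|g_{j,k}|\ge\exp(ku-\la_jh(u)+o(\la_j))\ge\exp\big(-\la_j(I(s)+\delta u+o(1))\big).
\]
For large $j$, this $k$ is less than $T_j$. Apply (\ref{low}), let $\delta\to0$, and then let $s\to\tau$.

{\em Statement (iv).} Put $P_j=E_j/N_j(E_j)$. The sequence $Q_j=[1,P_j]$ is extremal. The function $\log(Q_j/P_j)$ is analytic in $\D$ and has nonnegative real part. Its value at the origin is real and is $o(\la_j)$. By the Herglotz representation, it is $o(\la_j)$ locally uniformly. Lemma \ref{L3}(iii) now gives
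\[
\frac{\log E_j(z)}{\la_j}=\frac{\log N_j(E_j)+\log Q_j(z)}{\la_j}+o(1)\to-1+\frac{1-z}{1+z}=-\frac{2z}{1+z}.\qquad\Box
\]

\section{On the horizon allowed by noise and by finite memory}\label{S4}
The theorems turn estimates of the one-step error into statements about the horizon. Throughout this section, $L=\log(1/\nu)$.

First let $n=\infty$ and $\nu\to0$, in any of the models (A)--(C). Jensen's inequality gives $N(E)\ge\frac12\exp\int\log(w+\nu)\,dm$ for every one-step error filter. On the other hand, the outer function $P$ with $|P|=1/(w+\nu)$ has $N(P)\le2$. Hence
\begin{equation}\label{ks}
\la=-\int\log(w+\nu)\,dm+O(1),
\end{equation}
and the functions $[1,P]$ are extremal. For the envelope (\ref{env}), we get
\[
\la\sim\frac1\pi\int_0^\infty\min(cy^{-q},L)\,dy .
\]
Thus, for the class and the noise model of \cite{D}, the critical horizon is
\[
\frac\la2\sim\frac{q\,c^{1/q}}{2\pi(q-1)}\left(\log\frac1\nu\right)^{1-1/q}.
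\]

Next let $\nu=0$, $p=2$, and $n\to\infty$. For (\ref{env}), Corollary 15(iii) of \cite{BKS} states that $\la$ lies between two positive constant multiples of $n^{(q-1)/(q+1)}$. By Theorem \ref{T1}, the same is true of the critical horizon for $n$ exact observations.

Rosenblatt's example has two points of degeneracy. Its spectral density is the even function given by
\[
w^2=\frac{e^{(2\om-\pi)\varphi}}{\cosh(\pi\varphi)},\qquad\varphi=\frac a2\cot\om,\quad0<\om<\pi,\quad a>0.
\]
He proved that, without noise, $\s(1)^2\sim C_an^{-a}$ with $C_a>0$ \cite{R,BG}. Here $F=\{1,-1\}$ and $w(-z)=w(z)$. The substitution $z\to-z$ preserves extremal sequences, so Lemma \ref{L3}(ii) forces $\mu$ to have mass $1/2$ at each point. Hence $D(e^{i\om})=1/\sin^2\om$. By Theorem \ref{T3}, if $T/\log n\to b\in(0,\infty)$, then
\[
\s(T)^2\to\int_{\{\sin^2\om>a/(2b)\}}w^2\,dm .
\]
In particular, the critical horizon is $(a/2)\log n$.

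Finally, consider band-limited processes with $n=\infty$ and $\nu\to0$. Let $0<\Omega<\pi$, let $w=0$ for $\Omega\le|\om|\le\pi$, and let $\log w$ be integrable on $|\om|<\Omega$. By (\ref{ks}), $\la\sim(1-\Omega/\pi)L$. The extremal functions $[1,P]$ show that $\mu$ is uniform on the gap. Therefore
\[
\la D(e^{i\om})\sim\frac L{2\pi}\int_\Omega^{2\pi-\Omega}\frac{dt}{1-\cos(t-\om)}=\frac{L\sin\Omega}{\pi(\cos\om-\cos\Omega)},\qquad|\om|<\Omega .
\]
The critical horizon is the minimum of this expression, $\pi^{-1}\cot(\Omega/2)\log(1/\nu)$. Its order agrees with \cite{L}.

\section{Concluding remarks}\label{S5}
\begin{itemize}
\item[(i)] Our lower bounds are proved for linear predictors. They apply to all predictors in model (C) when the process is Gaussian. They also apply to all predictors for the $\ell_\infty$ error in models (A) and (B) with finite memory. Indeed, by Smolyak's lemma \cite{MR}, a linear method is optimal for recovering a linear functional on a convex symmetric class from finitely many linear observations.
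\item[(ii)] By Lemma \ref{L3}(iii), the functions $1/Q_j$ behave on the logarithmic scale like the singular inner function $\exp(-\la(1-z)/(1+z))$. Its Taylor coefficients are $(-1)^ke^{-\la}L_k^{(-1)}(2\la)$, where $L_k^{(-1)}$ are Laguerre polynomials. The horizon $k=\la/2$ is the turning point in their classical Plancherel--Rotach asymptotics \cite{Sz}.
\item[(iii)] By rotation, Theorem \ref{T1} has a counterpart for any single point of degeneracy. In Theorem \ref{T3}, we always have $D\ge1/2$. If $\mu$ is not a point mass, then the minimum of the lower semicontinuous function $D$ exceeds $1/2$, and the horizon is strictly longer.
\item[(iv)] Theorem \ref{T1}(iv) describes nearly optimal filters inside the disc. It does not assert that the particular filters of \cite{D} are optimal for a given noise level.
\item[(v)] Theorems \ref{T1} and \ref{T3} give no rates of convergence. They do not cover singular spectral components, spectrum gaps combined with finite memory, or envelopes that are positive on a subset of $F$ of positive measure. The upper bound of Theorem \ref{T2} still applies in the last two cases.
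\end{itemize}

\end{document}
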